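# Strong Communities under a Varying Balancing Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strong communities of Zhao, Al-Bashabsheh and Chan form a dendrogram that depends on a factor β, which balances internal edges against incoming edges. We ask what a single weighted graph can produce as β varies. One value of β gives at most n − 1 communities on n nodes, but all values together can give Θ(2ⁿ), even in an undirected graph. With weights written in binary, it is NP-complete to decide whether some β makes a given pair of nodes a strong community. In contrast, for independent random weights in [0, 1] with bounded densities, the expected number of dendrograms is polynomial. Our construction also shows that the solution path of total variation denoising on a weighted graph has exactly 2ⁿ − n linear pieces in the worst case.**

## I. Introduction

Many community detection methods have a parameter that the user must choose. When no value is preferred, it is natural to list the outputs for all values, or to look for a value that reproduces a community known in advance.

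Cooperative game theory gives one such method. Zhao, Al-Bashabsheh and Chan [1] measure the strength of a coalition through the core of a convex game, and show that the maximal coalitions above each threshold α form a dendrogram. For graphs they use a characteristic function from [2] with a second parameter β. The dendrogram displays all values of α at once, while β is held fixed.

For minimum cuts, the effect of parameters is well studied. The number of optimal cuts can be exponential [3], [4], even with two monotone parameters [5]. These results do not settle the matter for strong communities, for two reasons. First, the coefficients of α and β cannot be chosen freely, since they are the cardinality and the degree. Second, a strong community need not minimize the objective, so the convexity arguments used for minimum cuts do not apply to it.

In this work, we determine the largest number of strong communities of a weighted graph up to a constant factor. We prove that choosing β to obtain a given community is NP-complete for binary-encoded weights. We also show that independent random weights with bounded densities remove the exponential behavior in expectation. To our knowledge, these questions have not been considered before.

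Section II sets up the problem, and Section III states the results on strong communities. Section IV treats total variation denoising. Section V gives an example and compares with related work, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Consider a digraph on a set $V$ of $n\ge2$ nodes, with weights $a_{ij}\ge0$ and $a_{ii}=0$. It is undirected if $a_{ij}=a_{ji}$ for all $i,j$. Write
$$w(B,C):=\sum_{i\in B}\sum_{j\in C}a_{ij},\qquad d_i:=w(V,\{i\}),$$
and $x(B):=\sum_{i\in B}x_i$ for any vector $x$. For $\beta\in[0,1]$, the supermodular characteristic function is
$$g_\beta(B):=\beta\,w(B,B)-(1-\beta)\,w(V\setminus B,B).$$
By [1, Theorem 1], the strength of a set $C$ with $|C|>1$ is
$$\sigma_\beta(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g_\beta(C)-g_\beta(B)}{|C\setminus B|}.\tag{1}$$

**Definition 1** A *strong community* at $\beta$ is a maximal set $C$ with $|C|>1$ and $\sigma_\beta(C)>\alpha$, for some $\alpha$. Equivalently, $|C|>1$ and
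$$\sigma_\beta(C')<\sigma_\beta(C)\quad\text{for all }C'\supsetneq C.\tag{2}$$
The *dendrogram* $\mathcal D_\beta$ is the family of these sets, without their strength values. A *transition* is a point of $(0,1)$ at which $\beta\mapsto\mathcal D_\beta$ is not locally constant. □

Our question is: ***how large can $\bigcup_\beta\mathcal D_\beta$ be, and can its members be recognized efficiently?***

We work with the submodular function
$$f(B):=\alpha|B|-g_\beta(B)=\sum_{i\in B}\big(\alpha+(1-\beta)d_i\big)-w(B,B).\tag{3}$$
Borrowing a term from [6], we call a nonempty set $C$ *solid* if $f(C)<f(B)$ for all nonempty $B\subsetneq C$. For $|C|>1$ this means $\sigma_\beta(C)>\alpha$. The same condition with weak inequalities means $\sigma_\beta(C)\ge\alpha$. The following facts are essentially in [1].

**Lemma 1** *Fix $\alpha$, $\beta$ and $X\subseteq V$.*

1) *If $\sigma_\beta(C)\ge\alpha$ and $B$ meets $C$, then $f(B\cup C)\le f(B)$. The inequality is strict if $C$ is solid and $C\not\subseteq B$.*
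2) *The union of two intersecting solid sets is solid. Hence the maximal solid subsets of $X$ form a partition, which coarsens as $\alpha$ decreases.*
3) *A minimal minimizer of $f$ over the nonempty subsets of $X$ is a block of this partition.*

PROOF Part 1 follows from $f(B\cup C)-f(B)\le f(C)-f(B\cap C)$. For part 2, a nonempty $B\subsetneq C_1\cup C_2$ meets, say, $C_1$. Then $f(B)\ge f(B\cup C_1)\ge f(C_1\cup C_2)$, with at least one inequality strict. For part 3, a minimal minimizer is solid, and no proper superset in $X$ has a smaller value. ■

By (1) and (2), $\mathcal D_\beta$ is determined by the signs of the *comparisons*
$$\Phi=|C'\setminus B'|\big(g_\beta(C)-g_\beta(B)\big)-|C\setminus B|\big(g_\beta(C')-g_\beta(B')\big),\tag{4}$$
where $\emptyset\ne B\subsetneq C$ and $\emptyset\ne B'\subsetneq C'$. Each is affine in $\beta$, with slope at most $n^2d_{\max}$ in absolute value, where $d_{\max}:=\max_i d_i$.

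## III. Main Results

### A. Number of strong communities

A dendrogram has at most $n-1$ members. Over all $\beta$, the trivial bound $2^n$ is attained up to a constant factor.

**Theorem 1** *Let $J\subseteq(0,1)$ be a nonempty open interval.*

1) *For $n\ge2$, there is a weighted digraph on $n$ nodes in which all $2^{n-1}-1$ non-singleton sets containing a fixed node belong to $\bigcup_{\beta\in J}\mathcal D_\beta$.*
2) *For $n\ge3$, there is a weighted undirected graph on $n$ nodes with $\big|\bigcup_{\beta\in J}\mathcal D_\beta\big|\ge2^{n-3}$.*

**Corollary 1** *The largest number of distinct dendrograms of a weighted graph on $n$ nodes, directed or undirected, lies between $2^{n-3}/(n-1)$ and $3^{n+o(n)}$.*

We first allow free coefficients, and later realize them by degrees. A *system* on a finite set $U$ is a family of functions
$$Q_{s,t}(S)=\sum_{i\in S}(s+b_i+tp_i)-\sum_{\{i,j\}\subseteq S}c_{ij},\qquad S\subseteq U,\tag{5}$$
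with real $b_i,p_i$ and $c_{ij}=c_{ji}\ge0$ for $i\ne j$. We write $\gamma_i:=\frac12\sum_{j\ne i}c_{ij}$. The next lemma is a variant of the theorem of [5] in which one parameter acts equally on all elements.

**Lemma 2** *For every $k\ge0$ and every nonempty open interval $T$, there is a system on $[k]=\{1,\dots,k\}$ such that each $S\subseteq[k]$ is the unique minimizer of $Q_{s,t}$ at some witness point $(s,t)\in\mathbb R\times T$.*

PROOF An affine substitution in $t$ changes only $b$ and $p$, so the choice of $T$ is immaterial. The case $k=0$ is trivial.

Take a system $Q$ on $[k-1]$ with witness points in $\mathbb R\times(0,1)$, and a number $D$ with $D\ge p_i$ for all $i<k$. Extend $Q$ by $b_k=0$, $p_k=N$ and $c_{ik}=D-p_i$. For $S\subseteq[k-1]$,
$$Q_{s,t}(S\cup\{k\})=Q_{s-D,\,t+1}(S)+s+Nt.$$
Let $N$ be large, and let $(s,t)$ be the witness of $S$. Since $t>0$, no minimizer at $(s,t)$ contains $k$, so $S$ remains the unique minimizer. Since $t-1<0$, every minimizer at $(s+D,t-1)$ contains $k$, so $S\cup\{k\}$ is the unique minimizer there. ■

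### B. Choosing the balancing factor

The points $(\alpha,\beta)$ at which a given set minimizes $f$ form a convex region. Strong communities behave differently.

**Theorem 2** *Given a graph with rational weights in binary and a set $C$, it is NP-complete to decide whether $C\in\mathcal D_\beta$ for some $\beta\in[0,1]$. This holds even for undirected graphs and $|C|=2$. Furthermore, in that case the set $\{\beta\mid C\in\mathcal D_\beta\}$ can have $2^{\Omega(n)}$ connected components.*

The proof uses a pair of nodes that is on the verge of being absorbed by a larger community. The outcome is decided by a system of our choice.

**Lemma 3** *Let $Q$ be a rational system on $U$, and let $o\in U$ have $p_o=0$. In polynomial time one can construct an undirected graph with $6|U|+8$ nodes and a pair $P$ such that, for $t\in[0,1]$:*

1) *if some minimizer of $Q_{0,t}$ contains $o$, then $P\notin\mathcal D_{1-t}$;*
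2) *if no minimizer of $Q_{0,t}$ contains $o$ and $t\le\frac13$, then $P\in\mathcal D_{1-t}$.*

### C. Perturbed weights

Unlike $\beta$, the weight of a single edge has only a polynomial effect. Here an edge is either an arc or an undirected edge.

**Proposition 1** *Fix $\beta$ and all weights except the weight $\omega\ge0$ of one edge. As $\omega$ varies, $O(n^3)$ sets occur as strong communities, each on a union of at most two intervals. Hence the dendrogram is locally constant at all but $O(n^3)$ values of $\omega$.*

This is the basis of the following result.

**Theorem 3** *Fix a directed or undirected graph with $n$ nodes and $m\ge1$ edges. If the weights are independent random variables in $[0,1]$ with densities at most $\phi$, then the expected number of transitions, and hence of distinct dendrograms, is $O(\phi mn^7)$.*

## IV. Application to Total Variation Denoising

For a weighted undirected graph and a signal $y\in\mathbb R^V$, total variation denoising, also called the graph fused lasso, computes
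$$x(\lambda):=\arg\min_x\ \tfrac12\|x-y\|^2+\lambda\sum_{i<j}a_{ij}|x_i-x_j|,\qquad\lambda\ge0.$$
The solution is continuous in $(\lambda,y)$. Put $\delta(B):=w(V\setminus B,B)$. It is known [7], [8, Ch. 8] that $\{i\mid x_i(\lambda)>\alpha\}$ and $\{i\mid x_i(\lambda)\ge\alpha\}$ are the smallest and largest minimizers of
$$F(B):=\lambda\delta(B)+\alpha|B|-y(B).\tag{6}$$

When $y=d$ and $\lambda=1/\beta$, the function $\beta F$ has the form (3). By Lemma 1, the non-singleton upper level sets of $x(\lambda)$ are then strong communities. For arbitrary signals, Lemma 2 leads to an exact count.

**Theorem 4** *For every $n\ge2$, the maximum number of linear pieces of $\lambda\mapsto x(\lambda)$ on $[0,\infty)$, over all signals and all nonnegative weights on $n$ nodes, is exactly $2^n-n$.*

## V. Discussions

A small instance of Theorem 1 is the digraph on $\{0,1,2\}$ whose only arcs have weights $a_{01}=3$ and $a_{02}=a_{20}=1$. Here
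$$\sigma_\beta(\{0,1\})=3\beta,\qquad\sigma_\beta(\{0,2\})=1+\beta,$$
and $\sigma_\beta(V)$ is the smaller of the two. The dendrogram is $\{V,\{0,2\}\}$ for $\beta<\frac12$ and $\{V,\{0,1\}\}$ for $\beta>\frac12$.

The exponential examples need weights of high precision. With integer weights, (4) shows that every transition is a fraction with denominator at most $n^2d_{\max}$. There are then $O(n^4d_{\max}^2)$ transitions, which is polynomial for unweighted graphs.

The closest work to Theorem 1 is that of Allman, Lo and McCormick [5], where the parametric capacities are chosen freely. Our addition is that any system can be realized by cardinalities and degrees, at finitely many parameter values, with one extra node in a digraph or three in an undirected graph. In Theorem 2, making a cut read the binary digits of a parameter is in the spirit of [3], [4]. Hiding a number problem along an exponentially long path follows Disser and Skutella [9]. Lemma 3 is the step specific to strong communities.

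Theorem 3 uses the bounded-density model of Beier and Vöcking [10], and their idea of conditioning on all coefficients but one. Sharma [11] applies this idea to minimum cuts with a bandwidth parameter, where each edge has a single pivotal value. A dendrogram is governed by a maximum of minima, and Proposition 1 takes the place of that property.

Mairal and Yu [12] showed that the lasso path with $p$ variables has exactly $(3^p+1)/2$ pieces in the worst case. Bento, Furmaniak and Ray [13] obtained $\Theta(n^2)$ for the fused lasso on weighted chains. Theorem 4 gives the exact value for general weighted graphs.

## VI. Conclusions

Varying the balancing factor can turn a constant fraction of all node sets into strong communities. Choosing it to obtain a prescribed community is NP-complete for binary-encoded weights, while random weights with bounded densities leave polynomially many dendrograms in expectation. We have not determined the best constants in Theorem 1, the base of the exponential in Corollary 1, or the best exponent in Theorem 3.

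## VII. Appendix

### Proof of Theorem 1

Take the system of Lemma 2 with $T=1-J$. In both constructions, $a_{ij}=c_{ij}/2$ for distinct $i,j\in[k]$. The constants $M$, $L$, $N$ are chosen in this order. Each is large enough to make the weights nonnegative and to serve all $2^k$ witness points. Terms $O(1)$ are bounded independently of $L$ and $N$.

*Digraphs.* Let $k=n-1$. Add a node $0$ with
$$a_{0i}=L+p_i-\gamma_i,\qquad a_{i0}=M-b_i-p_i+\gamma_i.$$
Then $d_i=L+p_i$ and $a_{0i}+a_{i0}=L+M-b_i$, while $d_0=O(1)$. At a witness point $(s,t)$, put $\beta=1-t$ and $\alpha=s+M+(1-t)L$. By (3), for all $S\subseteq[k]$,
$$f(S\cup\{0\})=f(\{0\})+Q_{s,t}(S)=(1-t)L+O(1),$$
$$f(S)=L|S|+O(1).$$
Since $t>0$, every minimizer over nonempty sets contains $0$. At the witness of $S$, the unique such minimizer is therefore $S\cup\{0\}$. By Lemma 1, it is a strong community whenever $S\ne\emptyset$.

*Undirected graphs.* Let $k=n-3$. Add nodes $H=\{h,h'\}$ with
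$$a_{hh'}=N,\qquad a_{hi}=L-b_i/2.\tag{7}$$
Suppose that edges to further nodes bring the degrees to $d_i=\Delta+p_i$, for a common $\Delta$. At $\beta=1-t$ and $\alpha=s+2L-t\Delta$, formula (3) gives
$$f(H\cup S)=f(H)+Q_{s,t}(S).\tag{8}$$

Here we use one further node $z$, with $a_{zi}=M+p_i+b_i/2-\gamma_i$, so that $\Delta=L+M$. Adding $z$ to a set raises $f$ by at least $\alpha-2d_z=(1-t)L+O(1)>0$. The edge $hh'$ contributes $-2(1-t)N$ to $f(B)$ if $H\subseteq B$, and a nonnegative amount otherwise. Thus every minimizer contains $H$ and avoids $z$.

By (8), $H\cup S$ is the unique minimizer at the witness of $S$, and so it is a strong community. ■

### Proof of Corollary 1

The lower bound follows from Theorem 1 and $|\mathcal D_\beta|\le n-1$.

For the upper bound, let $\rho_{ij}(\beta):=\max_{C\supseteq\{i,j\}}\sigma_\beta(C)$ for $i\ne j$. Nodes $i$ and $j$ share a maximal solid set exactly when $\rho_{ij}>\alpha$. So the order of the numbers $\rho_{ij}$, including ties, determines $\mathcal D_\beta$.

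By (1), the graph of $\beta\mapsto\sigma_\beta(C)$ has at most $2^{|C|}$ segments. Hence $\rho_{ij}$ is an upper envelope of at most $3^n$ segments. An envelope of $N$ segments has $N^{1+o(1)}$ pieces [14]. On an interval where all $\rho_{ij}$ are affine, their order changes $O(n^4)$ times. ■

### Proof of Lemma 3

Let $\Lambda:=1+\sum_i(|b_i|+|p_i|)+\sum_{\{i,j\}}c_{ij}$ and $L:=3\Lambda$. Start with the weights $c_{ij}/2$ on $U$ and the edges (7). Add a node $o'$ with $a_{oo'}=L$ and $p_{o'}:=0$, and put $P:=\{o,o'\}$.

To each $i\in U\cup\{o'\}$, attach five new nodes, called *leaves*, by edges of equal weight, so that $d_i=3L+p_i$. The five weights sum to a number in $[L-\Lambda,2L+\Lambda]$, so each lies in $(0,L/2)$. Finally, let $N:=6L+5A$, where $A$ is the total weight of the edges other than $hh'$.

Fix $\beta=1-t$ and set
$$\alpha:=\sigma_\beta(P)=(2-3t)L.$$
Since $g_\beta(V)\ge g_\beta(B)$ for every $B$, we have $\sigma_\beta(V)\ge0$. By (2), this proves part 1 for $t\ge\frac23$.

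Assume $t<\frac23$, and call a set *optimal* if it minimizes $f$ among sets without leaves. If $H\not\subseteq B$, then
$$f(B\cup H)-f(B)\le2\alpha+3A-2\beta N<0,$$
so optimal sets contain $H$. By (8) with $s=0$ and $\Delta=3L$, a set $B\supseteq H$ without leaves has
$$f(B)=f(H)+Q_{0,t}(B\cap U)+2L\cdot\mathbf 1[o'\in B,\ o\notin B].\tag{9}$$

For part 1, let $S\ni o$ minimize $Q_{0,t}$. By (9), $H\cup S\cup\{o'\}$ is optimal, so its strength is at least $\alpha$. It properly contains $P$, so $P\notin\mathcal D_\beta$.

For part 2, suppose to the contrary that some $C\supsetneq P$ has $\sigma_\beta(C)\ge\alpha$.

- $C$ has no leaf, because $\alpha\ge L$ and removing a leaf would lower $f$.
- $C$ meets $H$, because otherwise removing a node of $C\setminus P$ would lower $f$ by at least $2L-\Lambda$.

Let $B$ be optimal. It meets $C$, so $B\cup C$ is optimal by Lemma 1. By (9), $(B\cup C)\cap U$ is a minimizer of $Q_{0,t}$ containing $o$, a contradiction. ■

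### Proof of Theorem 2

*Membership in NP.* The roots of the nonconstant comparisons (4) have polynomial bit length. So if a suitable $\beta$ exists, then one of polynomial length exists. By (1), so does an $\alpha$ at which $C$ is a maximal solid set.

To verify $(\alpha,\beta)$, repeatedly remove a minimal minimizer of $f$ over the nonempty subsets of the remaining nodes. By Lemma 1, this lists the maximal solid sets. It takes polynomial time by submodular function minimization [15].

*Hardness.* We reduce from Subset Sum: given positive integers $r_1,\dots,r_k,K$, is $\sum_jr_jz_j=K$ for some $z\in\{0,1\}^k$?

Let $U$ consist of $u_1,v_1,\dots,u_k,v_k,u_*,v_*,o$, in this order. The same symbols denote their indicators in a set $S$. With $T_j:=2^{k-j}$ and $\tau:=3\cdot2^kt$, define the *inputs*
$$\begin{aligned}
I(u_j)&=\tau-\sum_{l<j}T_l(1-v_l)-T_j+\tfrac23,\\
I(v_j)&=-\tau+\sum_{l<j}T_lu_l+T_j-\tfrac13,\\
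I(u_*)&=\sum_jr_ju_j-K-\tfrac12,\\
I(v_*)&=K-\sum_jr_j(1-v_j)-\tfrac12,\\
I(o)&=u_*+v_*-\tfrac12.
\end{aligned}$$
Each input involves only earlier indicators, with nonnegative coefficients. Let $\Gamma$ be the sum of all these coefficients, let $\varepsilon:=1/(4\Gamma)$, and let $\pi(i)$ be the position of $i$ in the order. Then
$$Q_{0,t}(S):=-\sum_{i\in S}\varepsilon^{\pi(i)}I(i)$$
defines a system of polynomial bit length with $p_o=0$.

Every minimizer $S$ satisfies
$$I(i)>0\Rightarrow i\in S,\qquad I(i)\le-\tfrac13\Rightarrow i\notin S.\tag{10}$$
Indeed, adding an element with positive input lowers $Q_{0,t}$. Removing an element with input at most $-\frac13$ changes $Q_{0,t}$ by at most $\varepsilon^{\pi(i)}(-\frac13+\varepsilon\Gamma)<0$.

Suppose $z$ is a solution, and take $\tau=\sum_jT_jz_j$, so that $0\le t<\frac13$. We claim that every minimizer has $u_j=z_j$ and $v_j=1-z_j$. If this holds for all $l<j$, then, with $\tau_j:=\sum_{l\ge j}T_lz_l$,
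$$I(u_j)=\tau_j-T_j+\tfrac23,\qquad I(v_j)=T_j-\tau_j-\tfrac13.$$
We have $\tau_j\ge T_j$ if $z_j=1$, and $\tau_j\le T_j-1$ otherwise. So (10) proves the claim, and then gives $u_*=v_*=o=0$. By Lemma 3, $P\in\mathcal D_{1-t}$.

Suppose there is no solution, and take any $t$ and any minimizer. Since
$$I(u_j)+I(v_j)=\tfrac13+\sum_{l<j}T_l(u_l+v_l-1),$$
induction and (10) give $u_j+v_j\ge1$ for all $j$. If $\sum_jr_ju_j\ge K+1$, then $u_*=1$. Otherwise $\sum_jr_j(1-v_j)\le\sum_jr_ju_j\le K-1$, and $v_*=1$. In both cases $o=1$. By Lemma 3, $P$ belongs to no $\mathcal D_\beta$.

*Components.* Delete $u_*$ and $v_*$, and set $I(o)=u_k-\frac12$. For integers $0\le\tau<2^k$, the claim above and Lemma 3 show that $P$ is a strong community exactly when $\tau$ is even. This gives at least $2^{k-1}$ components on $O(k)$ nodes. ■

### Proof of Proposition 1

We drop the subscript $\beta$. Let $R$ be the set of the two ends of the edge, and let $W:=V\setminus R$. Then $g=g^0+\omega\chi$, where $g^0$ is independent of $\omega$ and $\chi(B)$ depends only on $B\cap R$. It is zero, nonpositive or nonnegative when $|B\cap R|$ is $0$, $1$ or $2$, respectively.

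*Step 1: Counting the sets.* Let $\mathcal A$ be the family of maximal solid subsets of $W$, over all $\alpha$. It is independent of $\omega$, and by Lemma 1 it has at most $2n$ members. It contains every strong community that avoids $R$.

Let $C$ meet $R$ and be a maximal solid set at $(\alpha,\omega)$. Let $Z$ be the union of those maximal solid subsets $A$ of $W$, at this $\alpha$, with $f(A)\le f(C)$. If such an $A$ met $C$, then $A\subsetneq C$ by Lemma 1, and so $f(A)>f(C)$. Hence $Z\cap C=\emptyset$.

We claim that $C$ minimizes $f$ over the nonempty subsets of $(W\cup C)\setminus Z$. Take a minimal minimizer $B$, which is solid.

- If $B$ meets $C$, then $B\subseteq C$ and $f(B)\ge f(C)$.
- Otherwise $B$ lies in a maximal solid subset $A$ of $W$ with $A\not\subseteq Z$, so $f(B)\ge f(A)>f(C)$.

This proves the claim. Being solid, $C$ is therefore the smallest minimizer on the lattice
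$$\{B\subseteq V\setminus Z\mid B\cap R=C\cap R\}.$$

For two sets of equal size in this lattice, the difference of their values is independent of $\alpha$ and $\omega$. If each is the smallest minimizer somewhere, the difference is zero, and so each contains the other. Thus $C$ is determined by $Z$, $C\cap R$ and $|C|$.

In turn, $Z$ is determined by the position of the point $(\alpha,f(C))$ relative to $O(n)$ fixed lines. These are the graphs of $\alpha\mapsto\alpha|A|-g(A)$ for $A\in\mathcal A$, and the vertical lines $\alpha=\sigma(A)$ for non-singleton $A\in\mathcal A$. Their arrangement has $O(n^2)$ faces of all dimensions. So there are $O(n^3)$ sets $C$.

*Step 2: Counting the intervals.* By (1), $\sigma(X)$ is concave in $\omega$. It is constant, nonincreasing or nondecreasing when $|X\cap R|$ is $0$, $1$ or $2$, respectively.

Fix $C$. Split $[0,\infty)$ into at most two intervals, on each of which $\sigma(C)$ is constant or strictly monotone. By (2), it suffices to show that on each interval, and for each $C'\supsetneq C$, the truth value of
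$$\sigma(C')\ge\sigma(C)\tag{11}$$
is monotone in $\omega$. If $\sigma(C)$ is constant or $C'\cap R\ne C\cap R$, then $\sigma(C')-\sigma(C)$ is monotone, and we are done.

In the remaining case, evaluate $f$ at the moving threshold $\alpha=\sigma(C)$. We first show that $f(C)$ moves in the same direction as $\alpha$. On a linear piece of $\sigma(C)$, let $B_0$ attain (1), so that
$$f(C)=f(B_0)=\alpha|B_0|-g^0(B_0)-\omega\chi(B_0).$$
The piece has nonzero slope, so $B_0\cap R\subsetneq C\cap R$ and $\chi(B_0)\le0$. This settles the case where $\alpha$ increases. If $\alpha$ decreases, then $|C\cap R|=1$ and $\chi(B_0)=0$, which settles the other case.

Now (11) says that $f(C')-f(B)\le0$ for all nonempty $B\subseteq C'$. By Lemma 1, it is enough to test $B\supseteq C$ and $B\subseteq C'\setminus C$. Up to additive constants independent of $\omega$, the tested quantities are, respectively,
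$$\alpha|C'\setminus B|\qquad\text{and}\qquad f(C)+\alpha\big(|C'\setminus C|-|B|\big).$$
All of them move weakly in the direction of $\alpha$, so (11) is monotone. ■

### Proof of Theorem 3

Let $a\in(0,1)^m$ be the weight vector and $\mu$ its density. Each comparison (4) is a polynomial
$$\Phi(a,\beta)=\langle\xi+\beta\eta,\,a\rangle,$$
where $\xi,\eta\in\mathbb Z^m$ have entries of absolute value at most $2n$. Also $|\partial_\beta\Phi|\le n^3$. Discard the zero polynomials, and call $\Phi$ *regular* if $\xi$ and $\eta$ are linearly independent.

*Degenerate cases.* A nonregular comparison is either $\langle\xi,a\rangle$ or $(\beta-\beta_0)\langle\eta,a\rangle$, where $\beta_0$ is a fraction with denominator at most $2n$. Almost surely, these vanish in $(0,1)$ only at $O(n^2)$ fixed values of $\beta$.

If two regular comparisons have a common root, then
$$\langle\xi,a\rangle\langle\eta',a\rangle=\langle\xi',a\rangle\langle\eta,a\rangle.$$
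By unique factorization, this is an identity in $a$ only when the two comparisons are proportional. Otherwise it has probability zero.

*A gradient bound.* A regular $\Phi$ has edges $e,e'$ with
$$1\le|\xi_e\eta_{e'}-\xi_{e'}\eta_e|=|\eta_{e'}\,\partial_e\Phi-\eta_e\,\partial_{e'}\Phi|,$$
where $\partial_e$ is the derivative in $a_e$. Hence its gradient never vanishes, and
$$|\partial_\beta\Phi|\le2n^4\sum_e|\partial_e\Phi|.\tag{12}$$

*Counting crossings.* Let $\Sigma$ be the set of points $(a,\beta)\in(0,1)^{m+1}$ at which the dendrogram is not locally constant and all vanishing comparisons are scalar multiples of one regular $\Phi$. Almost surely, all but $O(n^2)$ transitions give points of $\Sigma$.

Near a point of $\Sigma$, the dendrogram is a nonconstant function of the sign of $\Phi$. So $\Sigma$ is a smooth hypersurface, and the dendrogram changes along every line that crosses it transversally. By Proposition 1, a line parallel to the $a_e$-axis has $O(n^3)$ transversal crossings.

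Let $\nu$ be the unit normal of $\Sigma$. The area formula for the projection along $\beta$, together with (12), gives
$$\mathbb E\,\big|\{\beta\mid(a,\beta)\in\Sigma\}\big|=\int_\Sigma\mu\,|\nu_\beta|\le2n^4\sum_e\int_\Sigma\mu\,|\nu_e|.$$
In the term for $e$, bound the density of $a_e$ by $\phi$, and apply the area formula to the projection along $a_e$. Only transversal crossings contribute, and the remaining densities integrate to one. Each term is therefore $O(\phi n^3)$, and the total is $O(\phi mn^7)$. ■

### Proof of Theorem 4

For $\emptyset\ne B\subsetneq V$, let $I_B$ be the set of $\lambda>0$ for which $\min_Bx(\lambda)>\max_{V\setminus B}x(\lambda)$. Equivalently, $B$ is the unique minimizer of (6) for some $\alpha$. Thus $I_B$ is the projection of an open convex set, and so it is an open interval.

If $A\subsetneq B$ are consecutive upper level sets, allowing $\emptyset$ and $V$, then $F(A)=F(B)$ when $\alpha$ is the value of $x$ on $B\setminus A$. This value is therefore
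$$\frac{y(B\setminus A)-\lambda\big(\delta(B)-\delta(A)\big)}{|B\setminus A|}.\tag{13}$$
So the path can bend only at endpoints of the intervals $I_B$.

*Upper bound.* If $B$ is the unique minimizer, then $F(B)<F(\emptyset)$ and $F(B)<F(V)$. These give
$$\frac{y(B)}{|B|}>\alpha>\frac{y(V\setminus B)}{|V\setminus B|}.\tag{14}$$
Hence at most one of $I_B$ and $I_{V\setminus B}$ is nonempty.

If the entries of $y$ are distinct, exactly $n-1$ of the intervals start at $0$. The number of bends is then at most
$$2(2^{n-1}-1)-(n-1)=2^n-n-1.$$
For general $y$, approximate it by signals with distinct entries, and pass to a subsequence along which the bends converge in $[0,\infty]$. The limit path is affine between the limiting points, so the bound persists.

*Lower bound.* Take Lemma 2 with $k=n-1$ and $T=(0,1)$. On $\{0\}\cup[k]$, set
$$a_{ij}=c_{ij}/2,\qquad a_{0i}=M+\gamma_i-b_i>0,\qquad y_i=-p_i$$
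for distinct $i,j\in[k]$, with $M$ large. At $\lambda=1/t$ and $\alpha=(M+s)/t$,
$$t\big(F(S\cup\{0\})-F(\{0\})\big)=Q_{s,t}(S).$$
For large $y_0$, all minimizers at the witness points contain $0$. So $I_B\ne\emptyset$ for all $2^{n-1}-1$ proper subsets $B\ni0$.

This property is ensured by finitely many strict inequalities. We may therefore perturb the data so that all weights are positive, and all weights and signal entries are algebraically independent over $\mathbb Q$. Each $I_B$ is then bounded, by (14), $F(B)<0$ and $\delta(B)>0$. There are thus $2^n-n-1$ pairs $(B,\lambda)$ in which $\lambda>0$ is an endpoint of $I_B$. It remains to show that these endpoints are distinct and that the path bends at each.

At such an endpoint, $\min_Bx=\max_{V\setminus B}x=:\alpha$, and $B$ minimizes $F$ by continuity. So do $A:=\{x>\alpha\}$ and $C:=\{x\ge\alpha\}$, and $A\subsetneq B\subsetneq C$. Put $X:=B\setminus A$ and $Y:=C\setminus B$. Eliminating $\alpha$ from $F(A)=F(B)=F(C)$ gives $\ell(y)=\lambda\kappa(a)$, where
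$$\ell(y):=\frac{y(X)}{|X|}-\frac{y(Y)}{|Y|},\qquad\kappa(a):=\frac{\delta(B)-\delta(A)}{|X|}-\frac{\delta(C)-\delta(B)}{|Y|}.$$
For $i\in X$, the coefficient of $a_{ij}$ in $\kappa$ is
$$\tfrac1{|X|}+\tfrac1{|Y|}\ \text{ if }j\in Y,\qquad-\tfrac1{|X|}\ \text{ if }j\in A,\qquad\tfrac1{|X|}\ \text{ if }j\notin C.\tag{15}$$

Suppose that a triple $A',B',C'$ arises at the same $\lambda$. Then $\ell\kappa'=\ell'\kappa$, and by algebraic independence this is a polynomial identity. Hence $(\ell',\kappa')$ is a scalar multiple of $(\ell,\kappa)$. The scalar is $\pm1$, since in both $\ell$ and $\ell'$ the absolute values of the coefficients sum to $2$.

The scalar $-1$ would exchange $X$ and $Y$. This is impossible, because the first coefficient in (15) would be positive in both $\kappa$ and $\kappa'$. So $X'=X$, $Y'=Y$ and $\kappa'=\kappa$, and (15) gives $A'=A$. Thus $B'=B$, and the endpoints are distinct.

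Consequently, $B$ is the only level set that appears or disappears at this $\lambda$. For $i\in X$ and $j\in Y$, the difference $x_i-x_j$ is positive just on one side of $\lambda$ and identically zero just on the other. The path therefore bends at all $2^n-n-1$ endpoints, and it has $2^n-n$ pieces. ■
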